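\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Additive outliers are free in high-dimensional\\ precision matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ centered Gaussian vectors in $\R^p$ whose precision matrix is well conditioned and has at most $d$ nonzero entries per row. All but $m$ of them have been shifted by arbitrary vectors that are independent of the sample. We give a polynomial-time estimator with squared Frobenius error $O(d(p+n)\log(np)/m)$. For $n\le p$ this is the minimax rate of an oracle who is told which $m$ observations are clean. Neither the size of the shifts nor the ratio of outliers to inliers is restricted. For bounded $d$ and a minority of outliers, we obtain the minimax rate up to logarithms also when $n>p$. The proof rests on a transfer principle: for every reweighting of the data, the error of the Gram matrix on all sparse patterns is controlled by its error on the diagonal. We also show that additivity is essential. Under Huber contamination of a fixed fraction of the data, statistical query algorithms and low-degree polynomials cannot beat the rate $p/\sqrt n$, up to logarithms, even for a perfect matching, although the minimax rate is $p\log p/n$.
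\end{abstract}

\section{Introduction}

A Gaussian graphical model on $p$ variables can be learnt from far fewer than $p$ observations. If the precision matrix has $d$ nonzero entries per row, then $n$ observations give a squared Frobenius error of order $pd\log p/n$. This rate is optimal and is attained by convex programming \cite{CLZ}. It is natural to ask how much of this survives in the presence of outliers.

Balmand and Dalalyan \cite{BD} studied the question in the additive model
\begin{equation}\label{model}
X=Y+E,
\end{equation}
where $Y$ is the clean $n\times p$ sample and the nonzero rows of $E$ mark the outliers. They proposed a convex program and analyzed it under an augmented restricted eigenvalue (RE) condition. Thompson and Dalalyan \cite{TD} then proved that corrupted Gaussian designs satisfy this condition, under three restrictions. The total number $s\ge p$ of parameters must satisfy $s\log p\lesssim n$. The number of outliers must be $O(n/\log n)$. A deterministic corruption must be small in spectral norm.

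General-purpose methods of robust statistics have other limitations. Those that estimate each covariance separately \cite{LT} tolerate a fraction $\varepsilon$ of outliers when $p\gg n$. However, they pay a bias of order $\varepsilon$ per entry, hence $pd\varepsilon^2$ in squared Frobenius norm. The semidefinite programs of \cite{BDLS} have a dimension-free bias, but their guarantees ask for a sample size quadratic in the number of nonzero parameters. There is good evidence that such quadratic costs cannot be avoided in robust sparse mean estimation and regression \cite{DKS,BB}.

The aim of this work is to find out what tractable estimators can achieve in model \eqref{model}. We show that when $n\le p$ they lose nothing. The minimax rate of the clean subsample is attainable in polynomial time, even if that subsample is a vanishing fraction of the data. We then show that this conclusion fails under Huber's contamination model, for two standard classes of algorithms. For bounded degree the two contamination models have the same minimax rate up to logarithms, yet their computational rates differ by a power of $n$. We are not aware of an earlier separation of this kind.

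\section{Notations and definitions}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. The product $\circ$ and the positive part $(\cdot)_+$ act entrywise. The rows of $X$ are $X_i\in\R^p$, and $X_J$ is the submatrix formed by the rows in $J\subset[n]$. Throughout,
\[
L:=\log(np).
\]
The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the number $M$ of Assumption~\ref{A} below. Eigendecompositions and convex quadratic programs count as polynomial-time operations.

\begin{definition}[Sparse patterns]
A \emph{pattern of degree $d$} is a symmetric set $K\subset[p]^2$ with at most $d$ elements in each row. The matrix $A_K$ agrees with $A$ on $K$ and vanishes elsewhere. We denote by $\cS_d$ the set of symmetric matrices supported on such a pattern. For symmetric $A$ we put
\[
\|A\|_{(d)}:=\max_{K\text{ of degree }d}\|A_K\|_F=\max\{\langle A,\Delta\rangle:\Delta\in\cS_d,\ \|\Delta\|_F\le1\}.
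\]
\end{definition}

\begin{definition}[Reweighted designs]
For an integer $1\le m\le n$, let $\cW_m:=\{w\in[0,1/m]^n:\sum_iw_i=1\}$. For $w\in\cW_m$ we put
\[
S_w:=\sum_iw_iX_iX_i^\top,\qquad P_w:=\sum_iw_iE_iE_i^\top,\qquad u_w:=\diag S_w,\qquad e_w:=\diag P_w .
\]
\end{definition}

The extreme points of $\cW_m$ are the uniform weights on subsets of size $m$. The vector $u_w$ is observable: it is the weighted mean of the \emph{squared rows} $Z_i:=X_i\circ X_i$. The vector $e_w$ is unobservable and nonnegative. It measures how much corruption is left in each column.

The paper is organized as follows. Section~\ref{s:ex} gives two examples, Section~\ref{s:main} states the main results and Section~\ref{s:cons} compares them with earlier work. The upper bounds follow from two statements that assume no sparsity, given in Section~\ref{s:gen}. Section~\ref{s:out} outlines the proofs, and the details follow the references.

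\section{Motivating examples}\label{s:ex}

\begin{example}[Robust precision matrix estimation]
This is the problem of \cite{BD}. The rows of $Y$ are $\N(0,\Sigma)$ and the target is the sparse matrix $\Omega=\Sigma^{-1}$. The approach of \cite{BD,TD} estimates the corruption jointly with $\Omega$. It needs a lower bound on $\|n^{-1/2}Xb-\theta\|_2$ in terms of $\|b\|_2+\|\theta\|_2$, for nearly sparse $(b,\theta)$. No such bound holds for unrestricted $E$. Indeed, let $E_{11}=t$ be the only nonzero entry of $E$, and take $b=(\sqrt n/t,0,\dots,0)$ and $\theta=(1,0,\dots,0)$. Then $n^{-1/2}Xb-\theta\to0$ as $t\to\infty$. We shall therefore not try to estimate $E$, nor even to identify the outliers.
\end{example}

\begin{example}[Multivariate regression with a corrupted design]
Let $y=B^\top x+\xi$, where $x$ is centered Gaussian with precision matrix $\Omega_x\in\cS_k$ and $\xi$ is an independent standard Gaussian vector. Suppose that $B$ has at most $k$ nonzero entries in each row and each column. The precision matrix of $(x,y)$ is
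\[
\begin{bmatrix}\Omega_x+BB^\top&-B\\-B^\top&I\end{bmatrix}\in\cS_{k^2+2k}.
\]
If $\|\Omega_x\|$, $\|\Omega_x^{-1}\|$ and $\|B\|$ are bounded, our results give an estimator of $B$ that tolerates additive outliers in both the design and the responses.
\end{example}

\section{Main results}\label{s:main}

\begin{assump}[Additive contamination]\label{A}
Model \eqref{model} holds. The rows of $Y$ are i.i.d.\ $\N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$ for some $M\ge2$. The matrix $E$ is independent of $Y$ and has at least $m$ zero rows. Here $m\ge C_0L^2$ and $n\ge3$, where $C_0$ is a large absolute constant.
\end{assump}

Nothing else is assumed about $E$. It may be deterministic, heavy-tailed or of full rank, its rows may be dependent, and its law may depend on $\Sigma$. We write $\Omega:=\Sigma^{-1}$ and $\sigma:=\diag\Sigma$. The estimators take $(X,m,M,d)$ as input and may use internal randomness.

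\begin{thm}[Any number of outliers]\label{t:main}
Grant Assumption~\ref{A} and let $\Omega\in\cS_d$. There is a polynomial-time estimator such that, with probability at least $1-1/(np)$,
\[
\|\widehat\Omega-\Omega\|_F^2\lesssim\frac{d(p+n)L}{m}.
\]
If instead $\Sigma\in\cS_d$, the same bound holds for a polynomial-time estimator of $\Sigma$.
\end{thm}

For $n\le p$ the bound is of order $pd\log p/m$, and the number of outliers does not appear in it. For instance, $m=p^{0.6}$ clean observations hidden among $n=p$ yield the same rate as if they had been handed over separately. This rate cannot be improved. The next statement is essentially the lower bound for clean data \cite{CLZ}; a proof is included in the Appendix.

\begin{prop}\label{p:minimax}
There are absolute constants $c,p_0>0$ such that the following holds if $p\ge p_0$, $2\le d\le\sqrt p$ and $m\ge d^2\log p$. For every estimator there is an instance of Assumption~\ref{A} with $\Omega\in\cS_d$ on which $\|\widehat\Omega-\Omega\|_F^2\ge c\,pd\log p/m$ with probability at least $1/2$.
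\end{prop}

When $n\gg p$, the term $n/m$ in Theorem~\ref{t:main} can be improved if the outliers are a minority.

\begin{thm}[A minority of outliers]\label{t:small}
In the setting of Theorem~\ref{t:main}, suppose that $\varepsilon:=1-m/n\le1/2$. There is a polynomial-time estimator such that, with probability at least $1-1/(np)$,
\[
\|\widehat\Omega-\Omega\|_F^2\lesssim d\Big(\frac{pL}{n}+\varepsilon^2L^2\Big).
\]
The same holds for the estimation of $\Sigma\in\cS_d$.
\end{thm}

Up to logarithms, a term $\varepsilon^2$ is unavoidable even for $p=1$ \cite{CCNT}. So for bounded $d$, Theorem~\ref{t:small} is minimax optimal up to logarithms.

We now turn to Huber's model, in which the observations are i.i.d.\ from $(1-\varepsilon)\N(0,\Sigma)+\varepsilon Q$ with $Q$ arbitrary. A \emph{statistical query algorithm with tolerance $n^{-1/2}$} chooses functions $\phi:\R^p\to[-1,1]$ adaptively. For each one it receives the mean of $\phi$ up to an adversarial error of at most $n^{-1/2}$, which is the accuracy that $n$ observations provide.

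\begin{thm}[Huber outliers are not free]\label{t:huber}
Let $p$ and $D\ge2$ be even integers, $n\ge1$ and $0<\varepsilon\le1/2$. Put
\[
\delta^2:=\frac{p}{16D}\min\Big\{\varepsilon^2,\frac{\varepsilon}{\sqrt n}\Big\}.
\]
There is a finite family of distributions $\mathbb P_\pi=(1-\varepsilon)\N(0,\Omega_\pi^{-1})+\varepsilon Q_\pi$, where $Q_\pi$ is a centered Gaussian law, $\Omega_\pi\in\cS_2$ has eigenvalues in $[1/2,2]$ and $\|\Omega_\pi-I\|_F\ge2\delta$, with the following properties.
\begin{enumerate}
\item[(a)] No statistical query algorithm with tolerance $n^{-1/2}$ and at most $2^D/(8\sqrt p)$ queries achieves $\|\widehat\Omega-\Omega\|_F<\delta$ with probability $2/3$ under $\N(0,I)$ and under every $\mathbb P_\pi$.
\item[(b)] Let $\E_0$ refer to $n$ observations from $\N(0,I)$, and $\E_1$ to $n$ observations from $\mathbb P_\pi$ with $\pi$ uniformly random. Every polynomial $f$ of degree at most $2D$ in the observations satisfies $|\E_1f-\E_0f|\le0.3\sqrt{\operatorname{Var}_0f}$.
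\end{enumerate}
\end{thm}

An estimator with error below $\delta$ would distinguish the two hypotheses in (b). Taking $D$ of order $L^2$ covers superpolynomially many queries and superlogarithmic degree. This is the customary evidence for computational hardness \cite{DKS,KWB}. It is not a lower bound against all polynomial-time algorithms.

We end this section with a consequence for the graph itself.

\begin{cor}[Recovery of weak edges]
In the setting of Theorem~\ref{t:main}, let $n\le p$ and suppose that the nonzero entries of $\Omega$ are at least $\theta$ in absolute value. With probability at least $1-1/(np)$, the set $\{(a,b):|\widehat\Omega_{ab}|\ge\theta/2\}$ differs from the support of $\Omega$ in at most $Cpd\log p/(m\theta^2)$ positions.
\end{cor}
\begin{proof}
Each wrong position contributes at least $\theta^2/4$ to $\|\widehat\Omega-\Omega\|_F^2$.
\end{proof}

\section{Consequences in robust estimation}\label{s:cons}

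\subsection{Comparison with earlier work on additive outliers}

Theorem~\ref{t:main} needs none of the three restrictions of \cite{TD}. It is informative as soon as $m\gg d\log p$ and $n\le p$. It allows the fraction of outliers to tend to one, and it places no bound on $E$. On the other hand, we assume a bounded spectrum and a bound on each degree, whereas \cite{TD} uses only the smallest eigenvalue, the diagonal and the total sparsity.

Model \eqref{model} is also known as mean-shift contamination. Optimal rates are known in dimension one \cite{CCNT,KG}, and efficient estimators are known for a multivariate mean with known covariance \cite{DIKP}; see also \cite{DIKL}. In those Gaussian problems, additivity improves the error by logarithmic factors in $n$. Oblivious outliers that outnumber the inliers can also be handled in linear regression, when only the response is affected \cite{DNS}.

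\subsection{Additive versus Huber contamination}

Let $d$ be bounded, let $\varepsilon\le1/4$ be fixed and let $n\le p$. The squared Frobenius error divided by $p$ behaves as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
&additive outliers&Huber outliers\\
\midrule
unrestricted estimators&$\log p/n$&$\log p/n$\\
efficient estimators&$\log p/n$ (Theorem~\ref{t:main})&$\gtrsim1/(\sqrt n\log^2p)$ (Theorem~\ref{t:huber})\\
\bottomrule
\end{tabular}
\end{center}

The lower right entry is meant in the sense of Theorem~\ref{t:huber}. The upper right entry follows from the resilience argument of \cite{SCV}. Suppose that at most $o=\lfloor n/3\rfloor$ rows of $Y$ are replaced. Theorem~\ref{t:transfer} below, with $E=0$, shows that any $n-2o$ rows of $Y$ have a normalized Gram matrix within $\eta\lesssim\sqrt{pdL/n}$ of $\Sigma$ in $\|\cdot\|_{(d)}$. Search exhaustively for $n-o$ observed rows whose subsets of size $n-2o$ have Gram matrices within $2\eta$ of one another. One of these subsets is clean, so all are within $3\eta$ of $\Sigma$, and Lemma~\ref{l:invert} applies. Minimax Frobenius bounds under adversarial contamination are studied in \cite{OJN}.

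The separation can also be read in terms of sample size. Take $\varepsilon=1/\log^2p$ and ask for a small constant Frobenius error. With additive outliers, $O(p\log p)$ observations suffice in polynomial time. With Huber outliers, the algorithms covered by Theorem~\ref{t:huber} need $p^{2-o(1)}$. The hard outliers are Gaussian and independent of the clean data, so the separation is due to additivity and not to adaptivity.

We do not know whether the factor $d$ in front of $\varepsilon^2$ in Theorem~\ref{t:small} is necessary for efficient estimators. It matters only when $n\varepsilon^2L>p$.

\section{General versions of the main theorems}\label{s:gen}

Neither $\Sigma$ nor $\Omega$ needs to be sparse in this section. Define
\[
\ell:=\log\binom nm+3L,\qquad r_0:=\sqrt{\frac{pL}m}+\frac\ell m,\qquad r_1:=\sqrt{\frac{pL}n}+\varepsilon L,
\]
where $\varepsilon=1-m/n$. We have $\log\binom nm\le m\log(en/m)\le2\sqrt{nm}$ and $\log\binom nm\le\varepsilon nL$. Therefore
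\begin{equation}\label{r0}
r_0^2\lesssim(p+n)L/m,\qquad\text{and}\qquad r_0\lesssim r_1\ \text{ if }\varepsilon\le1/2.
\end{equation}

\begin{thm}[Transfer from the diagonal]\label{t:transfer}
Grant Assumption~\ref{A} and let $d\ge1$. With probability at least $1-6(np)^{-3}$, for all $w\in\cW_m$ and $d'\in\{1,d\}$,
\begin{align}
\|(\sigma+\tfrac12e_w-u_w)_+\|_2&\lesssim r_0,\label{onesided}\\
\|S_w-\Sigma\|_{(d')}&\lesssim\sqrt{d'}\,(r_0+\|e_w\|_2).\label{transfer}
\end{align}
In particular, $\|S_w-\Sigma\|_{(d)}\lesssim\sqrt d\,\big(r_0+\|(u_w-\sigma)_+\|_2\big)$.
\end{thm}

\begin{thm}[Computing good weights]\label{t:weights}
Grant Assumption~\ref{A}. From $(X,m,M)$ one can compute in polynomial time weights $\widehat w\in\cW_m$ that satisfy either of the following bounds with probability at least $1-(np)^{-2}$:
\begin{enumerate}
\item[(a)] $\|e_{\widehat w}\|_2^2\lesssim(p+n)L/m$;
\item[(b)] $\|e_{\widehat w}\|_2\lesssim r_1$, provided that $\varepsilon\le1/2$.
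\end{enumerate}
\end{thm}

The weights depend on the data only through the squared rows $Z_i$, and they do not depend on $d$. They can thus serve as a preprocessing step for any procedure that is stable in the norm $\|\cdot\|_{(d)}$.

\section{Outline of the proofs}\label{s:out}

\subsection{The transfer principle}

The main effect of the outliers on $S_w$ is to add the matrix $P_w$. Searching for a sparse pattern on which this effect is large looks intractable. But $P_w$ is positive semidefinite, so $|(P_w)_{ab}|\le(e_{w,a}+e_{w,b})/2$. For $\Delta\in\cS_d$ with rows $\Delta_a$, this gives
\begin{equation}\label{dom}
|\langle\Delta,P_w\rangle|\le\sum_ae_{w,a}\|\Delta_a\|_1\le\sqrt d\,\|e_w\|_2\|\Delta\|_F .
\end{equation}
Additive outliers therefore cannot hide edges without inflating variances. The same positivity underlies diagonal thresholding in sparse principal component analysis \cite{JL}, where it is wasteful. Here there are at least $p$ parameters anyway, so we can afford to treat the diagonal as a dense $p$-dimensional problem. The cross terms between $E$ and $Y$ are handled by self-normalization, uniformly in the weights.

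\subsection{Further details}

It remains to find $w$ such that $u_w$ does not exceed $\sigma$ by much. The clean $Z_i$ have mean $\sigma$ but may be a small minority. We first compute a list of candidates for $\sigma$, as in list-decodable mean estimation \cite{CSV}. Bounds that use only the empirical covariance of the inliers would give a squared error of order $pn/m^2$, which is too large. We obtain $(p+n)L/m$ by combining the dimension halving of \cite{LRV} with a greedy covering. The one-sided bound \eqref{onesided} then singles out a good candidate, namely one that is approximately the smallest in the coordinatewise order.

For Theorem~\ref{t:small}, we alternate robust mean estimation with whitening, in the spirit of \cite{CDGW}. To pass from $S_{\widehat w}$ to $\widehat\Omega$, we use iterative hard thresholding at a relaxed sparsity level \cite{JTK}. The thresholding must bound the degree at both ends of each edge, because \eqref{dom} uses both.

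The lower bound uses the moment matching idea of \cite{DKS}, with a hidden permutation in place of a hidden direction. Hermite expansions over a hidden permutation appear in \cite{EH}, and the moment method for statistical queries is taken from \cite{BBHLS}.

\section{Proofs}

In Sections~\ref{ss:transfer}--\ref{ss:invert} we condition on $E$, which is then deterministic. We fix $m$ zero rows of $E$, call them \emph{clean}, and denote the set of the other rows by $O$. Assumption~\ref{A} makes $n$ larger than any absolute constant we need. Put
\[
\zeta_i:=Y_i\circ Y_i-\sigma,\qquad\Lambda:=\E\zeta_i\zeta_i^\top=2\,\Sigma\circ\Sigma .
\]
By the Schur product theorem, the eigenvalues of $\Lambda$ lie in $[2M^{-2},2M^2]$.

We use the following form of the concentration inequality for Gaussian chaos. Its proof is in the Appendix.

\begin{lemma}\label{l:chaos}
Fix $J\subset[n]$ of size $k$, a subspace $V\subset\R^p$ with orthogonal projector $\Pi$, and $t\ge1$. Each of the following holds with probability at least $1-e^{-t}$:
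\begin{align}
\|Y_J^\top Y_J-k\Sigma\|_{(d)}&\lesssim\sqrt{pd}\,(\sqrt{kL}+L)+\sqrt{tk}+\sqrt{tdL}+t,\label{chaos1}\\
\Big\|\Pi\sum_{i\in J}\zeta_i\Big\|_2&\lesssim\sqrt{k\dim V}+\sqrt{tk}+\sqrt{tL}+t.\label{chaos2}
\end{align}
\end{lemma}

\subsection{Proof of Theorem~\ref{t:transfer}}\label{ss:transfer}

Let $J$ range over the subsets of size $m$. We write $S_J,P_J,u_J,e_J$ for the quantities attached to the uniform weights on $J$.

\emph{The Gaussian part.} We claim that, with probability at least $1-2e^{-3L}$,
\begin{equation}\label{gauss}
\|m^{-1}Y_J^\top Y_J-\Sigma\|_{(d)}\lesssim\sqrt d\,r_0\qquad\text{for all }J.
\end{equation}
Note that $\ell\ge\min\{m,n-m\}\log2$ and $L\le\min\{\ell,m\}$. If $m\le n/2$, apply \eqref{chaos1} to each $J$ with $t=\ell$ and take a union bound. If $m>n/2$, write the sum over $J$ as the sum over $[n]$ minus the sum over $J^c$. Then apply \eqref{chaos1} to $[n]$ with $t=3L$ and to each $J^c$ with $t=\ell$. In all cases the right side of \eqref{chaos1} is $\lesssim\sqrt{pdmL}+\sqrt d\,\ell$, which proves \eqref{gauss}.

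\emph{The cross term.} Let $f_a\in\R^J$ be the $a$-th column of $E_J$ scaled to unit length, or any unit vector if this column is zero. Let $y_b$ be the $b$-th column of $Y_J$. Then
\[
m^{-1}(E_J^\top Y_J)_{ab}=\sqrt{e_{J,a}}\;\xi_{ab},\qquad\xi_{ab}:=m^{-1/2}\langle f_a,y_b\rangle\sim\N(0,\Sigma_{bb}/m).
\]
Consider the following seminorm of $Y_J$:
\[
N_J:=\max_{K\text{ of degree }d}\Big(\sum_{(a,b)\in K}\xi_{ab}^4\Big)^{1/4}.
\]
We have $\E N_J\le(pd)^{1/4}\,\E\max_{a,b}|\xi_{ab}|\lesssim(pd)^{1/4}\sqrt{L/m}$. Each column index $b$ occurs at most $d$ times in $K$, so
\[
N_J\le m^{-1/2}\Big(d\sum_b\|y_b\|_2^4\Big)^{1/4}\le m^{-1/2}d^{1/4}\|Y_J\|_F .
\]
Hence $N_J$ is a $d^{1/4}\sqrt{M/m}$-Lipschitz function of the standard Gaussian matrix $Y_J\Sigma^{-1/2}$. By Gaussian concentration and a union bound, with probability at least $1-e^{-3L}$,
\begin{equation}\label{cross}
N_J^2\lesssim\sqrt d\,\frac{\sqrt p\,L+\ell}{m}\le\sqrt d\,r_0\qquad\text{for all }J.
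\end{equation}
From now on, assume that \eqref{gauss} and \eqref{cross} hold both for degree $d$ and for degree $1$.

\emph{Proof of \eqref{transfer}.} Let $\Delta\in\cS_d$ with $\|\Delta\|_F\le1$. From $2\sqrt e\,|\xi|\le e+\xi^2$ and the Cauchy--Schwarz inequality,
\[
2|\langle\Delta,m^{-1}E_J^\top Y_J\rangle|\le\sum_{a,b}|\Delta_{ab}|(e_{J,a}+\xi_{ab}^2)\le\sum_ae_{J,a}\|\Delta_a\|_1+N_J^2 .
\]
Together with \eqref{gauss}, \eqref{cross} and the first inequality in \eqref{dom}, this gives
\[
|\langle\Delta,S_J-\Sigma\rangle|\le C\sqrt d\,r_0+2\sum_ae_{J,a}\|\Delta_a\|_1 .
\]
For fixed $\Delta$, the left side is convex in the weights and the right side is affine. The inequality therefore extends from the extreme points to all $w\in\cW_m$. The second inequality in \eqref{dom} now yields \eqref{transfer}. The argument for degree $1$ is the same.

\emph{Proof of \eqref{onesided}.} Since $2\sqrt e\,\xi\ge-e/2-2\xi^2$,
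\[
u_{J,a}=\frac1m\sum_{i\in J}Y_{ia}^2+2\sqrt{e_{J,a}}\,\xi_{aa}+e_{J,a}\ge\sigma_a+\frac{e_{J,a}}2-\Big|\frac1m\sum_{i\in J}\zeta_{ia}\Big|-2\xi_{aa}^2 .
\]
The diagonal is a pattern of degree $1$. By \eqref{gauss} and \eqref{cross}, the last two terms thus form vectors of Euclidean norm $\lesssim r_0$. This proves \eqref{onesided} at the extreme points, and its left side is convex in $w$. \qed

\subsection{Proof of Theorem~\ref{t:weights}(a)}

We first show that a list of candidates for $\sigma$ is enough.

\begin{lemma}[Selection]\label{l:select}
Assume the conclusions of Theorem~\ref{t:transfer} with $d=1$. Given $c_1,\dots,c_N\in\R^p$ with $\min_j\|c_j-\sigma\|_2\le r$, one can compute in polynomial time $\widehat w\in\cW_m$ with $\|e_{\widehat w}\|_2\lesssim r+r_0$.
\end{lemma}

\begin{proof}
For each $j$, let $w_j$ minimize $\|u_w-c_j\|_2$ over $\cW_m$, and put $u_j:=u_{w_j}$. Output $\widehat w=w_{\hat\jmath}$, where $\hat\jmath$ minimizes the score
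\[
\max_l\|(u_j-u_l)_+\|_2 .
\]
By \eqref{transfer}, the uniform weights $w^\circ$ on the clean rows satisfy $\|u_{w^\circ}-\sigma\|_2\lesssim r_0$. So an index $j^*$ with $\|c_{j^*}-\sigma\|_2\le r$ has $\|u_{j^*}-\sigma\|_2\le2r+Cr_0$.

By \eqref{onesided} and $e_w\ge0$, we have $\|(\sigma-u_l)_+\|_2\lesssim r_0$ for every $l$. The score of $j^*$, and hence that of $\hat\jmath$, is therefore $\lesssim r+r_0$. Taking $l=j^*$ in the score of $\hat\jmath$ gives $\|(u_{\hat\jmath}-\sigma)_+\|_2\lesssim r+r_0$. Finally,
\[
0\le\tfrac12e_{\widehat w}\le(\sigma+\tfrac12e_{\widehat w}-u_{\widehat w})_++(u_{\widehat w}-\sigma)_+
\]
coordinatewise, and \eqref{onesided} completes the proof.
\end{proof}

Part (a) follows from Lemma~\ref{l:select} and the next lemma.

\begin{lemma}[A list of candidates]\label{l:list}
One can compute in polynomial time at most $n$ vectors such that, with probability at least $1-(np)^{-3}$, one of them is within distance $C\sqrt{(p+n)L/m}$ of $\sigma$.
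\end{lemma}

\begin{proof}
Put $T:=\lceil\log_2m\rceil+1$, $h:=\lfloor m/(8T)\rfloor$ and $n':=2n/T$. For $C_0$ large we have $h\ge32L$ and $h\ge m/(16T)$.

\emph{The algorithm.} Assign each row independently and uniformly to one of $T$ batches. Start from $V_0=\R^p$ and write $\Pi_t$ for the projector onto $V_t$. For $t=1,\dots,T-1$, put $k:=\dim V_{t-1}$ and $b:=4M\sqrt k$, and process the points $x_i:=\Pi_{t-1}Z_i$ of batch $t$ as follows.
\begin{enumerate}
\item While some remaining point has at least $h$ remaining points within distance $2b$, declare it a center. Assign those points to it and remove them.
\item Form $\Gamma:=\sum_i(x_i-c(i))(x_i-c(i))^\top$, where the sum is over the assigned points and $c(i)$ is the center of $x_i$.
\item Let $V_t\subset V_{t-1}$ be spanned by the centers and by the $\lfloor k/2\rfloor$ leading eigenvectors of $\Gamma$ in $V_{t-1}$.
\end{enumerate}
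Output the vectors $\Pi_{T-1}Z_i$ for $i$ in batch $T$.

\emph{Good events.} By Chernoff's bound, outside an event of probability $2Te^{-h}$, every batch has at most $n'$ rows and at least $4h$ clean rows. Condition on such a partition and fix a set $I_t$ of $4h$ clean rows in batch $t$. These rows are independent of $V_{t-1}$.

For $i\in I_t$ we have $Z_i-\sigma=\zeta_i$ and, given $V_{t-1}$, $\E\|\Pi_{t-1}\zeta_i\|_2^2\le2M^2k=b^2/8$. By the inequalities of Markov and Hoeffding, outside an event of probability $e^{-h/8}$,
\begin{equation}\label{near}
\|\Pi_{t-1}(Z_i-\sigma)\|_2\le b\quad\text{for at least $3h$ indices }i\in I_t .
\end{equation}
Next, apply \eqref{chaos2} with deviation parameter $4h$ to each of the $2^{4h}$ subsets of $I_t$. Outside an event of probability $e^{-h}$,
\begin{equation}\label{subsets}
\Big\|\Pi_{t-1}\sum_{i\in J}(Z_i-\sigma)\Big\|_2\lesssim\sqrt{hk}+h\qquad\text{for all }J\subset I_t .
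\end{equation}
Over all $t\le T$, the total failure probability is at most $4Te^{-h/8}\le(np)^{-3}$.

\emph{One round.} There are at most $n'/h$ centers. Thus $\dim V_t\le k/2+n'/h$, and by induction
\begin{equation}\label{dims}
\dim V_t\le2^{-t}p+2n'/h .
\end{equation}
The points in \eqref{near} are within $2b$ of one another, so fewer than $h$ of them survive step~1. The set $J$ of assigned indices in $I_t$ therefore has at least $2h$ elements.

Let $v\in V_{t-1}$ be a unit vector orthogonal to $V_t$. It is orthogonal to the centers and to the leading eigenvectors, so
\[
\sum_{i\in J}\langle v,Z_i\rangle^2\le v^\top\Gamma v\le\frac{\tr\Gamma}{\lfloor k/2\rfloor+1}\le\frac{8b^2n'}{k}=128M^2n'.
\]
By the Cauchy--Schwarz inequality, \eqref{subsets} and $h\le n'$,
\[
|\langle v,\sigma\rangle|\le\frac1{|J|}\Big|\sum_{i\in J}\langle v,Z_i\rangle\Big|+\frac1{|J|}\Big|\sum_{i\in J}\langle v,Z_i-\sigma\rangle\Big|\lesssim\sqrt{\frac{n'+k}{h}} .
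\]
Maximizing over $v$ gives $\|(\Pi_{t-1}-\Pi_t)\sigma\|_2^2\lesssim(n'+\dim V_{t-1})/h$.

\emph{Conclusion.} These increments are orthogonal. Summing them and using \eqref{dims},
\[
\|\sigma-\Pi_{T-1}\sigma\|_2^2\lesssim\frac{Tn'+p}{h}\lesssim\frac{(n+p)L}{m}.
\]
By \eqref{near} for $t=T$, some output vector is within squared distance $16M^2\dim V_{T-1}$ of $\Pi_{T-1}\sigma$. By \eqref{dims}, this is $\lesssim(p+n)/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:weights}(b)}

We use the standard guarantee for robust mean estimation by filtering.

\begin{thm}[{see \cite[Theorem 1.3]{DKP}}]\label{t:stab}
There is an absolute constant $C_*\ge2$ with the following property. Let $0<C_*\varepsilon<1/2$ and $\delta\ge C_*\varepsilon$. Suppose that $x_1,\dots,x_n,\mu\in\R^p$ satisfy, for every $J$ with $|J|\ge(1-C_*\varepsilon)n$,
\[
\Big\|\frac1{|J|}\sum_{i\in J}(x_i-\mu)\Big\|_2\le\delta,\qquad\Big\|\frac1{|J|}\sum_{i\in J}(x_i-\mu)(x_i-\mu)^\top-I\Big\|\le\frac{\delta^2}{C_*\varepsilon}.
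\]
Given $\varepsilon$, $\delta$ and these points with any $\varepsilon n$ of them replaced, a polynomial-time algorithm returns $\widehat\mu$ with $\|\widehat\mu-\mu\|_2=O(\delta)$.
\end{thm}

If $\varepsilon=0$, then $E=0$. If $\varepsilon\ge1/(4C_*)$, then $(p+n)L/m\lesssim r_1^2$ and part (a) applies. So assume that $1/n\le\varepsilon<1/(4C_*)$.

\begin{lemma}\label{l:stable}
With probability at least $1-C(np)^{-3}$, where $C$ is absolute, every $J$ with $|J|\ge(1-C_*\varepsilon)n$ satisfies
\[
\Big\|\frac1{|J|}\sum_{i\in J}\zeta_i\Big\|_2\lesssim r_1,\qquad\Big\|\frac1{|J|}\sum_{i\in J}\zeta_i\zeta_i^\top-\Lambda\Big\|\lesssim\frac{r_1^2}{\varepsilon},\qquad\Big\|\frac1nY_J^\top Y_J-\Sigma\Big\|\lesssim r_1+r_1^2 .
\]
\end{lemma}

\begin{proof}
Write each sum over $J$ as the sum over $[n]$ minus the sum over $J^c$. There are at most $\exp(2C_*\varepsilon nL)$ sets $J^c$. We use the deviation parameter $t=3L$ for $[n]$, and $t=(2C_*\varepsilon n+3)L\lesssim\varepsilon nL$ for each $J^c$. Then \eqref{chaos2} with $V=\R^p$ gives the first bound.

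For $k$ i.i.d.\ centered vectors $x_i\in\R^p$ with sub-Gaussian norm at most $\kappa$, with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_i(x_ix_i^\top-\E x_ix_i^\top)\Big\|\le C\kappa^2\big(\sqrt{k(p+t)}+p+t\big);
\]
see \cite[Theorem 5.39, its proof, and Remark 5.40]{V}. For our choices of $k$ and $t$, the right side is $\lesssim\kappa^2(\sqrt{npL}+p+\varepsilon nL)$. Taking $x_i=Y_i$ and $\kappa\lesssim1$ gives the third bound.

For the second bound, replace each $Y_{ia}^2$ by $\min\{Y_{ia}^2,20ML\}$. With probability at least $1-2(np)^{-9}$ this changes no entry. It changes the mean and the covariance of $Y_i\circ Y_i$ by $O(n^{-2})$, which is negligible. Each unit linear form of the truncated vector is an $O(\sqrt L)$-Lipschitz function of a standard Gaussian vector, so $\kappa^2\lesssim L$ after centering. It remains to observe that
\[
\frac{\varepsilon L}{n}\big(\sqrt{npL}+p+\varepsilon nL\big)\lesssim r_1^2 .\qedhere
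\]
\end{proof}

We now work on the events of Lemma~\ref{l:stable} and of Theorem~\ref{t:transfer} with $d=1$. The rest of the argument is deterministic.

\emph{From an estimate of $\Lambda$ to weights.} Suppose that $\widehat\Lambda$ has eigenvalues in $[2M^{-2},2M^2]$ and $\|\widehat\Lambda-\Lambda\|\le\eta$. By Lemma~\ref{l:stable}, the points $\widehat\Lambda^{-1/2}(Y_i\circ Y_i)$ satisfy the hypothesis of Theorem~\ref{t:stab} with $\mu=\widehat\Lambda^{-1/2}\sigma$ and $\delta^2=C(r_1^2+\varepsilon\eta)$. The observed points $\widehat\Lambda^{-1/2}Z_i$ differ from them in at most $\varepsilon n$ places. We thus obtain an estimate of $\sigma$ with error $\lesssim\delta$. Lemma~\ref{l:select} and \eqref{r0} turn it into weights with
\begin{equation}\label{step1}
\|e_w\|_2\lesssim r_1+\sqrt{\varepsilon\eta}.
\end{equation}

\emph{From weights to an estimate of $\Lambda$.} Given $w\in\cW_m$, let $\widehat\Lambda$ be $2S_w\circ S_w$ with its eigenvalues clipped to $[2M^{-2},2M^2]$. We claim that
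\begin{equation}\label{step2}
\|\widehat\Lambda-\Lambda\|\lesssim r_1+\|e_w\|_2 .
\end{equation}
The left side is at most $2M^2$, so we may assume that the right side is below a small constant. For $|J|=m$,
\[
Y_{J\setminus O}^\top Y_{J\setminus O}\preceq X_J^\top X_J\preceq Y^\top Y+Y_O^\top Y_O+2E_J^\top E_J .
\]
Apply the third bound of Lemma~\ref{l:stable} to $J\setminus O$, $[n]$ and $[n]\setminus O$, and then average over $J$. This gives
\[
0\preceq\Sigma-Cr_1I\preceq S_w\preceq\Sigma'+2P_w,\qquad\Sigma':=\Sigma+Cr_1I .
\]
The map $A\mapsto A\circ A$ preserves the order on positive semidefinite matrices. Moreover, $\|\Sigma'\circ P_w\|\le\|\Sigma'\|\max_ae_{w,a}\lesssim\|e_w\|_2$. Since $(P_w)_{ab}^2\le e_{w,a}e_{w,b}$, we also have $\|P_w\circ P_w\|_F\le\|e_w\|_2^2$. Hence $\|2S_w\circ S_w-\Lambda\|\lesssim r_1+\|e_w\|_2$. Clipping at most doubles this error, which proves \eqref{step2}.

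\emph{Iteration.} Start from $\widehat\Lambda=2I$ and $\eta=2M^2$, and alternate the two steps. By \eqref{step1}, \eqref{step2} and $\varepsilon\le r_1$, the successive bounds $\rho_t$ on $\|e_w\|_2$ satisfy $\rho_1\lesssim r_1+1$ and
\[
\rho_{t+1}\le C\big(r_1+\sqrt{\varepsilon(r_1+\rho_t)}\big)\le C'r_1+\rho_t/2 .
\]
After $\lceil\log_2n\rceil$ rounds we have $\rho_t\lesssim r_1$. \qed

\subsection{Proof of Theorems~\ref{t:main} and \ref{t:small}}\label{ss:invert}

For a symmetric matrix $A$ and an integer $\bar d>d$, define $H_{\bar d}(A):=A_K$, where the pattern $K$ is built greedily. Go through the unordered pairs $\{a,b\}$, with $a=b$ allowed, in decreasing order of $|A_{ab}|$. Keep a pair if rows $a$ and $b$ both have fewer than $\bar d$ kept entries so far.

\begin{lemma}[Thresholding]\label{l:thresh}
Let $B\in\cS_d$ have support $K^*$. Then
\[
\|H_{\bar d}(A)-B\|_F\le\Big(1+\sqrt{2d/(\bar d-d)}\Big)\,\|A-B\|_{(\bar d+d)} .
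\]
\end{lemma}

\begin{proof}
We have $H_{\bar d}(A)-B=(A-B)_{K\cup K^*}-A_{K^*\setminus K}$, and $K\cup K^*$ has degree $\bar d+d$. A pair in $K^*\setminus K$ was rejected because one of its rows, say $a$, already had $\bar d$ kept entries that are at least as large. At least $\bar d-d$ of these lie outside $K^*$, where $A=A-B$. So the square of the rejected entry is at most $(\bar d-d)^{-1}$ times the squared norm of row $a$ of $(A-B)_K$. Each row is charged by at most $d$ pairs, and a pair accounts for at most two entries. Thus $\|A_{K^*\setminus K}\|_F^2\le\frac{2d}{\bar d-d}\|(A-B)_K\|_F^2$.
\end{proof}

\begin{lemma}[Sparse inversion]\label{l:invert}
Let $\Omega\in\cS_d$ have eigenvalues in $[1/M,M]$ and let $\bar d:=(1+\lceil2M^8\rceil)d$. From any symmetric $S$ one can compute in polynomial time $\widehat\Omega$ such that
\[
\|\widehat\Omega-\Omega\|_F\le2M^6\|S-\Omega^{-1}\|_{(\bar d+d)}+M/n .
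\]
\end{lemma}

\begin{proof}
Let $\psi(x):=x+1/(M^2x)$ on $[1/M,M]$, extended continuously by constants outside this interval. The function $\psi$ is $(1-M^{-4})$-Lipschitz. It has the same Lipschitz constant on symmetric matrices in Frobenius norm, because
\[
\|\psi(A)-\psi(B)\|_F^2=\sum_{i,j}(\psi(\alpha_i)-\psi(\beta_j))^2\langle a_i,b_j\rangle^2,
\]
where $(\alpha_i,a_i)$ and $(\beta_j,b_j)$ are the eigenpairs of $A$ and $B$. Define
\[
\Omega_0:=0,\qquad\Omega_{t+1}:=H_{\bar d}\big(\psi(\Omega_t)-M^{-2}S\big).
\]
Since $\Omega=\psi(\Omega)-M^{-2}\Omega^{-1}$, Lemma~\ref{l:thresh} gives
\begin{align*}
\|\Omega_{t+1}-\Omega\|_F&\le(1+M^{-4})\Big[(1-M^{-4})\|\Omega_t-\Omega\|_F+M^{-2}\|S-\Omega^{-1}\|_{(\bar d+d)}\Big]\\
&\le(1-M^{-8})\|\Omega_t-\Omega\|_F+2M^{-2}\|S-\Omega^{-1}\|_{(\bar d+d)} .
\end{align*}
As $\|\Omega\|_F\le M\sqrt p$, it suffices to stop after $\lceil M^8L\rceil$ steps.
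\end{proof}

Now take $\widehat w$ from Theorem~\ref{t:weights}(a), and apply Theorem~\ref{t:transfer} with degree $\bar d+d\lesssim d$. By \eqref{transfer} and \eqref{r0}, with probability at least $1-1/(np)$,
\[
\|S_{\widehat w}-\Sigma\|_{(\bar d+d)}^2\lesssim d(p+n)L/m .
\]
If $\Omega\in\cS_d$, apply Lemma~\ref{l:invert} to $S_{\widehat w}$. If $\Sigma\in\cS_d$, take $\widehat\Sigma=H_{\bar d}(S_{\widehat w})$ and apply Lemma~\ref{l:thresh}. This proves Theorem~\ref{t:main}. With the weights of Theorem~\ref{t:weights}(b), the last bound becomes $dr_1^2$, which proves Theorem~\ref{t:small}. \qed

\subsection{Proof of Theorem~\ref{t:huber}}

\emph{Construction.} Write $p=2q$ and split an observation as $(x,y)\in\R^q\times\R^q$. For a permutation $\pi$ of $[q]$, let $A_\pi$ be the adjacency matrix of the matching that joins $x_a$ to $y_{\pi(a)}$. Then $A_\pi^2=I$. Put
\[
\tau^2:=\frac1{4D}\min\Big\{1,\frac1{\varepsilon\sqrt n}\Big\},\qquad\nu:=\varepsilon\tau^2\le\frac1{4D\sqrt n}.
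\]
Let $\rho$ equal $\varepsilon\tau$ with probability $1-\varepsilon$ and $-(1-\varepsilon)\tau$ with probability $\varepsilon$. Define $\mathbb P_\pi$ as the mixture of the laws $\N(0,I+\rho A_\pi)$.

The inliers have precision matrix $\Omega_\pi=(I-\varepsilon\tau A_\pi)/(1-\varepsilon^2\tau^2)\in\cS_2$. Its eigenvalues lie in $[1/2,2]$, and $\|\Omega_\pi-I\|_F^2\ge p\varepsilon^2\tau^2=4\delta^2$. The moments $a_k:=\E\rho^k$ satisfy
\[
a_0=1,\qquad a_1=0,\qquad|a_k|\le\nu\tau^{k-2}\quad(k\ge2).
\]
Let $(H_\kappa)_{\kappa\in\mathbb N^q}$ be the orthonormal Hermite basis. By Mehler's formula, the density of $\mathbb P_\pi$ with respect to $\N(0,I)$ is
\begin{equation}\label{mehler}
g_\pi(x,y)=\sum_{\kappa\in\mathbb N^q}a_{|\kappa|}H_\kappa(x)H_{\pi\kappa}(y),\qquad(\pi\kappa)_{\pi(a)}:=\kappa_a .
\end{equation}
All norms and inner products below are taken in $L^2$ of the standard Gaussian measure.

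\emph{Proof of (b).} Let $G$ be the projection of $\E_\pi g_\pi^{\otimes n}$ on the polynomials of degree at most $2D$. By \eqref{mehler},
\[
G=\sum_Rc_R\,H_R(\mathbf x)\,\E_\pi H_{\pi R}(\mathbf y),\qquad c_R:=\prod_{i=1}^na_{|R_i|}.
\]
Here $R\in\mathbb N^{n\times q}$ ranges over the matrices whose entries sum to at most $D$, and $\pi$ permutes the columns. The squared norm of $\E_\pi H_{\pi R}$ is the reciprocal of the size of the orbit of $R$. Hence $\|G\|^2$ is the sum of $c_R^2$ over one representative of each orbit.

Every orbit has a representative supported on the first $D$ columns. At most $\prod_iD^{k_i}$ such matrices have row sums $k_1,\dots,k_n$. Since $D\tau^2\le1/4$,
\[
\|G\|^2\le\Big(\sum_{k\ge0}a_k^2D^k\Big)^n\le\Big(1+\frac{\nu^2D^2}{1-D\tau^2}\Big)^n\le e^{1/12}.
\]
Therefore $|\E_1f-\E_0f|=|\langle G-1,f-\E_0f\rangle|\le(e^{1/12}-1)^{1/2}\sqrt{\operatorname{Var}_0f}$, and the constant is below $0.3$.

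\emph{Proof of (a).} Let $\pi,\pi'$ be independent and uniform, and let $z$ be the number of cycles of $\pi^{-1}\pi'$. By \eqref{mehler},
\[
\chi:=\langle g_\pi-1,g_{\pi'}-1\rangle=\sum_{k\ge2}a_k^2\,\#\{\kappa:|\kappa|=k,\ \pi\kappa=\pi'\kappa\}.
\]
A multi-index counted here is constant on each cycle, so there are at most $\binom{z+k-1}k$ of them. Taylor's formula for $s\mapsto(1-s)^{-z}$ then gives
\[
0\le\chi\le\nu^2\sum_{k\ge2}\binom{z+k-1}k\tau^{2k-4}\le\nu^2z^2(1-\tau^2)^{-z-2}.
\]
We have $(1-\tau^2)^{-D}\le4/3$. We also have $z^{2D}\le(2D)^{2D}(3/2)^z$, because $s\le(3/2)^s$ for all $s\ge0$. Using the classical identity $\E2^z=q+1$, we get
\[
\E\chi^D\le\tfrac{16}9(q+1)(2D\nu)^{2D}\le4p\,(4n)^{-D}.
\]
For any $\phi$ with $|\phi|\le1$, the Cauchy--Schwarz inequality yields
\[
\E_\pi\langle\phi,g_\pi-1\rangle^D=\big\langle\phi^{\otimes D},\E_\pi(g_\pi-1)^{\otimes D}\big\rangle\le(\E\chi^D)^{1/2}\le2\sqrt p\;2^{-D}n^{-D/2}.
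\]
As $D$ is even, Markov's inequality shows that the means of $\phi$ under $\mathbb P_\pi$ and $\N(0,I)$ differ by more than $n^{-1/2}$ with probability at most $2\sqrt p\,2^{-D}$.

Now answer every query by its exact mean under $\N(0,I)$. The queries and the output $\widehat\Omega$ are then independent of $\pi$. By a union bound, with probability at least $3/4$ all these answers are also valid for $\mathbb P_\pi$. The output cannot be at distance less than $\delta$ from both $I$ and $\Omega_\pi$. So the success probabilities under $\N(0,I)$ and under a random $\mathbb P_\pi$ sum to at most $5/4$, and they cannot both be $2/3$ or more. \qed

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:chaos}]
This is the isoperimetric argument of \cite[Section 3.2]{LeT}. Both left sides have the form
\[
F(Y_J)=\sup_{\Delta\in\mathcal A}\langle\Delta,Y_J^\top Y_J-k\Sigma\rangle\ge0 .
\]
For \eqref{chaos1}, $\mathcal A$ consists of the matrices in $\cS_d$ of Frobenius norm at most one. For \eqref{chaos2}, it consists of the diagonal matrices whose diagonal lies in the unit ball of $V$, and we set $d=1$. In the first case, Bernstein's inequality for each entry gives $\E F\lesssim\sqrt{pd}(\sqrt{kL}+L)$. In the second case, $\E F\le\sqrt{k\tr(\Pi\Lambda)}\lesssim\sqrt{k\dim V}$.

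Let $U(Y_J):=\sup_{\Delta\in\mathcal A}\|Y_J\Delta\|_F$. The columns of $\Delta$ are $d$-sparse, so $U$ is at most the largest spectral norm of a submatrix of $Y_J$ with at most $d$ columns. Each of these norms exceeds $\sqrt M(\sqrt k+\sqrt d+s)$ with probability at most $e^{-s^2/2}$. A union bound gives $\E U\lesssim\sqrt k+\sqrt{dL}$.

The set $\{F\le4\E F,\ U\le4\E U\}$ has probability at least $1/2$. By the Gaussian isoperimetric inequality, with probability at least $1-e^{-t}$ we can write $Y_J=Y'+W$ with $Y'$ in this set and $\|W\|_F^2\le2Mt$. Then
\[
F(Y_J)\le F(Y')+2U(Y')\|W\|_F+\|W\|_F^2\lesssim\E F+\sqrt t\,\E U+t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:minimax}]
Draw the last $n-m$ rows of $E$ independently from $\N(0,2MI-\Sigma)$. The corresponding rows of $X$ are $\N(0,2MI)$ and carry no information. It is thus enough to consider $m$ clean observations.

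Let $q=\lfloor p/2\rfloor$ and $k=d-1$, and let $B$ be the sum of $k$ independent uniform $q\times q$ permutation matrices. Let $\Omega$ be the identity plus off-diagonal blocks $\alpha B$ and $\alpha B^\top$, where $\alpha^2=c_1\log p/m$ and $c_1\le1/4$. Then $\Omega\in\cS_d$ and $\|\Omega-I\|\le\alpha k\le1/2$. Comparing with $\N(0,I)$ in Kullback--Leibler divergence, the mutual information between $B$ and the data satisfies
\[
\mathcal I\le Cm\alpha^2\,\E\|B\|_F^2\le2Cc_1kq\log p .
\]

Fix a matrix $F$ and let $\mathcal T:=\{(a,b):F_{ab}\ge1/2\}$. If $\|B-F\|_F^2\le kq/16$, then $|\mathcal T|\le2kq$ and at most $kq/4$ of the $kq$ edges of the permutations fall outside $\mathcal T$. So at least $kq/4$ of the edges leaving the first $\lceil q/2\rceil$ rows fall in $\mathcal T$.

Reveal these edges one at a time. An edge from row $a$ falls in $\mathcal T$ with conditional probability at most $2|\mathcal T_a|/q$, where $\mathcal T_a$ is row $a$ of $\mathcal T$. These bounds sum to at most $4k^2$. Hence, for $p\ge p_0$,
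\[
\beta:=\sup_F\mathbb P\big(\|B-F\|_F^2\le kq/16\big)\le(16ek/q)^{kq/4}\le p^{-kq/16}.
\]
By Fano's inequality for a general prior \cite{CGZ}, any estimator satisfies $\|\widehat B-B\|_F^2\le kq/16$ with probability at most $(\mathcal I+\log2)/\log(1/\beta)$. This is at most $1/2$ for small $c_1$. Taking for $\alpha\widehat B$ the off-diagonal block of $\widehat\Omega$, we get $\|\widehat\Omega-\Omega\|_F^2\ge\alpha^2kq/16$ with probability at least $1/2$.
\end{proof}

\end{document}
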